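\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lm}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}
\newcommand{\dd}{\mathbf d}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{The Observable Amounts of Reciprocation in a Directed Random Graph Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sufficient statistics of the $p_1$ model with constant reciprocation are the out-degrees, the in-degrees and the number of mutual dyads of a network. We ask which sets of values the last statistic can take once the degrees are fixed, and we give the complete list. Such a set is either an arithmetic progression of difference two, or an interval from which only the second and the second-to-last points can be missing. With three explicit exceptions, every set of this form occurs. When the maximum likelihood estimator exists in the model without reciprocation, only two linear identities among the degrees can cause a missing value. In general the missing values can be listed in polynomial time, although computing the largest value is NP-hard. No value is missing if every dyad is observed at least twice.
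\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Ties in a social network are often returned, and the number of mutual dyads is the standard measure of this tendency. That number is partly dictated by how many ties each individual sends and receives. It is therefore usually compared with its values on the other networks that have the same out-degrees and in-degrees.

The $p_1$ model of Holland and Leinhardt \cite{HL} formalizes this comparison. Without reciprocation, its sufficient statistics are the degrees. A constant reciprocation parameter adds one more statistic, the number $m$ of mutual dyads. Petrovi\'c, Rinaldo and Fienberg \cite{PRF} studied the toric ideals and marginal polytopes of these nested models, with emphasis on the fact that each dyad is observed only once; see also \cite{RPF,GPS}. On five nodes they count $225{,}025$ observable statistics for the smaller model and $349{,}500$ for the larger one. These counts suggest a question. Which sets of values of $m$ can lie over a single degree sequence?

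We call such a set a \emph{reciprocity spectrum}. The closest earlier work is that of Jiang, Zhang and Towsley \cite{JZT}, who studied its largest element. They described features of the networks that attain it and proved that computing it is NP-hard. Achuthan, Rao and Rao \cite{ARR} studied the range of $m$ when only the out-degrees are prescribed. For sparse degree sequences, the networks with $m=0$ are counted asymptotically in \cite{GHIM}. The connectivity theorem of Rao, Jana and Bandyopadhyay \cite{RJB} implies that a spectrum never skips two consecutive integers. We know of no other general restriction on the intermediate values.

In this article we classify the reciprocity spectra (Theorem \ref{thm:main}). A spectrum with minimum $\ell$ and maximum $h$ either has constant parity or contains every integer from $\ell+2$ to $h-2$. Conversely, every such set of nonnegative integers is a spectrum, except for the translates of $\{0,3\}$ and $\{0,2,3,4,6\}$ and six translates of $\{0,2,3,4,5,6,8\}$. The classification rests on a structure theorem for the degree sequences that skip a value (Theorem \ref{thm:structure}). The same theorem locates the unobservable lattice points inside the marginal polytope and gives a polynomial-time algorithm for the skipped values. No sparsity or regularity of the degrees is assumed.

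Section \ref{sec:model} recalls the model and the basic moves. Section \ref{sec:spectra} starts from small examples and then proves the structure theorem and the classification. Section \ref{sec:polytope} treats the marginal polytope, repeated observations and computation.

\section{The $p_1$ Model and Its Fibers}\label{sec:model}

A \emph{network} on $[n]=\{1,\dots,n\}$ is an array $x$ with an entry $x_{ij}\in\{0,1\}$ in each \emph{cell} $(i,j)$, $i\ne j$. The value $x_{ij}=1$ records an edge $i\to j$. For $X,Y\subseteq[n]$, the symbol $X\times Y$ denotes the set of cells with row in $X$ and column in $Y$, so diagonal positions are always omitted.

The \emph{dyad} $ij$ is \emph{mutual} if $x_{ij}=x_{ji}=1$, \emph{null} if $x_{ij}=x_{ji}=0$, and \emph{asymmetric} otherwise. Its \emph{type} is
\[
\tau_{ij}=+1\ \text{ if } x_{ij}=x_{ji},\qquad \tau_{ij}=-1\ \text{ if } x_{ij}\ne x_{ji}.
\]
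We write $\dd=(d^+,d^-)$ for the out-degrees and in-degrees, $e$ for the number of edges and $m$ for the number of mutual dyads. For a set $K$ of dyads, $e_K$ and $m_K$ are the same counts restricted to $K$. The $p_1$ model with constant reciprocation gives $x$ a probability proportional to
\[
\exp\Big(\theta e+\sum_i\alpha_id_i^++\sum_j\beta_jd_j^-+\rho m\Big).
\]
The \emph{fiber} $\T_\dd$ of the submodel $\rho=0$ is the set of networks with degrees $\dd$. We always assume that it is nonempty.

\begin{defn}
The \emph{reciprocity spectrum} of $\dd$ is $\Sigma(\dd)=\{m(x):x\in\T_\dd\}$. A \emph{gap} of a finite set $S\subset\mathbb Z$ is an integer $k\notin S$ with $\min S<k<\max S$.
\end{defn}

Thus $\Sigma(\dd)$ is the support of the null distribution in the exact conditional test of $\rho=0$.

\subsection{Moves on a fiber}

As in \cite{PRF}, let $G_n$ be the bipartite graph with vertices $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$ in which $\alpha_i$ is joined to $\beta_j$ for $i\neq j$. We identify its edges with the cells. Adding $+1$ and $-1$ alternately along a cycle of $G_n$ preserves row and column sums. The next lemma is due to \cite{RJB} when all $N_{ij}=1$; see also \cite{EKM}. We include the standard proof.

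\begin{lm}\label{lm:moves}
Let $N_{ij}\ge1$ be integers. The integer arrays $y$ with $0\le y_{ij}\le N_{ij}$ and given row and column sums are connected by moves along $4$-cycles of $G_n$ and along hexagons of $G_n$ that involve only three nodes.
\end{lm}

\begin{proof}
The difference of two such arrays is a sum of cycle moves without cancellation, so cycle moves suffice. A chord splits a cycle move into two shorter ones, of which one raises the entry on the chord and the other lowers it. Since $N_{ij}\geq 1$, they can be performed in one of the two orders. In a chordless cycle of length $2r$, each $\alpha_i$ is nonadjacent to $r-2$ of the vertices $\beta_j$. Hence $r=2$, or $r=3$ and only three nodes occur.
\end{proof}

On networks, a hexagon move reverses a directed triangle of asymmetric dyads and changes no type. A $4$-cycle move flips the entries of a \emph{switch}. This is a set $Q=\{a,a'\}\times\{b,b'\}$ on four distinct nodes with
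\[
x_{ab}=x_{a'b'}\ne x_{ab'}=x_{a'b}.
\]
The flip changes the types of the four dyads of $Q$. A set $K$ contains $e_K-2m_K$ asymmetric dyads. So if $K$ contains the dyads of $Q$, the flip changes $m_K$ by
\begin{equation}\label{eq:change}
-\tfrac12\,(\tau_{ab}+\tau_{ab'}+\tau_{a'b}+\tau_{a'b'}).
\end{equation}
In particular, a spectrum never has two consecutive gaps.

A switch whose four dyads all have type $t$ is called a \emph{square of type $t$}. In that case $Q^{\top}=\{b,b'\}\times\{a,a'\}$ is a square too. A square of type $+1$ is a $4$-cycle of alternately mutual and null dyads. A square of type $-1$ is a directed $4$-cycle of asymmetric dyads. In both cases the pairs of opposite nodes are $\{a,a'\}$ and $\{b,b'\}$.

There are two elementary reasons for a value to be missing.

\begin{lm}\label{lm:identities}
Let $K$ be a set of dyads of a network, and count degrees within $K$.
\begin{enumerate}
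\item If every node has equal in-degree and out-degree, then $m_K\ne e_K/2-1$.
\item If at every node the in-degree and out-degree add up to the number of dyads of $K$ at that node, then $m_K\ne1$.
\end{enumerate}
\end{lm}

\begin{proof}
In (1), the edges of the asymmetric dyads split into directed cycles of length at least three, so there cannot be exactly two of them. In (2), each node lies in equally many mutual and null dyads of $K$. If $ij$ were the only mutual dyad, it would also have to be the only null dyad.
\end{proof}

\section{Reciprocity Spectra of $p_1$ Models}\label{sec:spectra}

By Lemma \ref{lm:moves} and \eqref{eq:change}, a walk on the fiber can cross a gap only by flipping a square. We will show that the switches overlapping such a square are severely restricted, and that these restrictions spread through a whole independent factor of the fiber. We first look at some examples, which will later serve as building blocks.

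\subsection{Spectra of small networks}

\begin{eg}\label{eg:perm}
If all degrees equal $1$, the networks are the permutations without fixed points, and $m$ counts $2$-cycles. For $n=2,3,4,5,6,8$ the spectra are, respectively,
\[
\{1\},\quad\{0\},\quad\{0,2\},\quad\{0,1\},\quad\{0,1,3\},\quad\{0,1,2,4\}.
\]
\end{eg}

\begin{eg}\label{eg:tour}
Suppose $d^+_i+d^-_i=n-1$ for all $i$. Each node then lies in equally many mutual and null dyads. Replacing these dyads by an Eulerian orientation of the graph they form gives a tournament in the fiber. So the spectrum contains $0$, and it omits $1$ by Lemma \ref{lm:identities}. In the following three cases we also use the absence of consecutive gaps.

For $d^+=(2,2,2,2,2)$, a $5$-cycle of mutual dyads gives the maximum $5$, and Lemma \ref{lm:identities} excludes $4$. The spectrum is $\{0,2,3,5\}$.

For $d^+=(3,2,2,2,1)$, the mutual dyads $15,24,34$ and the paths $1\to2\to5$ and $1\to3\to5$ give $m=3$. If $m\ge4$, there are at most two asymmetric dyads. But two of them must leave node $1$ and two must enter node $5$, which is impossible. The spectrum is $\{0,2,3\}$.

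For $d^+=(4,4,2,2,2,1)$ we have $2m\le\sum_i\min(d^+_i,d^-_i)=9$. The mutual dyads $12,34,45,56$, together with the edges from $1$ to $3,4,6$, from $2$ to $3,5,6$ and from $3$ to $6$, give $m=4$. Flipping the switch $\{3,4\}\times\{5,6\}$ gives $m=3$. The spectrum is $\{0,2,3,4\}$.
\end{eg}

\begin{eg}\label{eg:eight}
Split eight nodes into sets $X,Y$ of size four. Let both degrees be $5$ on $X$ and $2$ on $Y$. The number of edges inside $X$ minus the number inside $Y$ equals $\sum_Xd_i^+-\sum_Yd_j^-=12$. So all dyads inside $X$ are mutual and all dyads inside $Y$ are null. This forcing device is also used in \cite[Theorem 3]{JZT}.

A network in the fiber is therefore a pair $(P,P')$ of $4\times4$ binary matrices with all line sums $2$, and $m=6+\langle P,P'\rangle$. Let $P$ have ones at $(i,i-1)$ and $(i,i)$, with indices modulo $4$. We obtain the overlaps $8,6,5,4$ by taking for $P'$, respectively, the matrix $P$, the matrix $P$ with a switch flipped, the matrix $P$ with the ones at $(1,1),(2,2),(3,3)$ moved to $(1,2),(2,3),(3,1)$, and the matrix $P$ with its columns shifted cyclically by one. Lemma \ref{lm:identities}(1) excludes the overlap $7$. Complementing $P'$ turns the overlap $j$ into $8-j$. The spectrum is $6+\{0,2,3,4,5,6,8\}$.
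\end{eg}

\subsection{From the fiber to its clusters}

A network $x$ defines an orientation $H(x)$ of $G_n$, with the arc $\alpha_i\to\beta_j$ if $x_{ij}=1$ and the arc $\beta_j\to\alpha_i$ if $x_{ij}=0$. We write $(X,Y)$ for the subgraph induced by the $\alpha_i$ with $i\in X$ and the $\beta_j$ with $j\in Y$.

The networks in the fiber of $x$ are obtained by reversing arc-disjoint directed cycles of $H(x)$. Such reversals preserve reachability, so the strong components of $H(x)$ depend only on $\dd$. We call those with more than one vertex \emph{blocks}. A cell outside all blocks is constant on the fiber, and the entries of different blocks vary independently. This is the classical decomposition of a matrix class by its invariant positions; see \cite{Bru}.

The \emph{clusters} are the parts of the finest partition of the dyads in which the cells of each block belong to a single part. The degrees within a cluster are constant on the fiber, and the four dyads of a switch lie in one cluster. Setting $\Sigma_K=\{m_K(x):x\in\T_\dd\}$, we obtain the Minkowski sum
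\begin{equation}\label{eq:sum}
\Sigma(\dd)=\sum_{K\text{ a cluster}}\Sigma_K .
\end{equation}
By Lemma \ref{lm:moves} and \eqref{eq:change}, no $\Sigma_K$ has two consecutive gaps.

\begin{defn}
A cluster $K$ is \emph{symmetrizable} if all its dyads have type $+1$ in some network of the fiber. It is \emph{orientable} if all its dyads have type $-1$ in some network of the fiber. It is \emph{thin} if it consists of the dyads between disjoint sets $X$ and $Y$, where $|Y|=2$ and both $(X,Y)$ and $(Y,X)$ are blocks.
\end{defn}

If $K$ is symmetrizable, then $\max\Sigma_K=e_K/2$. If $K$ is orientable, then $\min\Sigma_K=0$.

Suppose $K$ is thin, with $Y=\{b,b'\}$. Each node of $X$ sends exactly one edge to $Y$ and receives exactly one. The sets $R,R'\subseteq X$ of nodes that send to $b$ and receive from $b$ are arbitrary subsets of fixed sizes $r,r'$, and $m_K=|X|-|R\triangle R'|$. Hence
\begin{equation}\label{eq:thin}
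\Sigma_K\text{ runs from }\big||X|-r-r'\big|\text{ to }|X|-|r-r'|\text{ in steps of two.}
\end{equation}

\begin{theorem}[Structure of a cluster with a gap]\label{thm:structure}
Let $k$ be a gap of $\Sigma_K$. There are sets $X,Y$, either equal or disjoint, such that $(X,Y)$ and $(Y,X)$ are blocks and $K$ is the set of dyads of $X\times Y$. Moreover, at least one of the following holds:
\begin{enumerate}
\item $K$ is thin;
\item $K$ is symmetrizable and $k=e_K/2-1$;
\item $K$ is orientable and $k=1$.
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections, in which $K$ and $k$ are fixed. Transposing all networks exchanges $d^+$ with $d^-$ and turns each block $(X,Y)$ into $(Y,X)$. It preserves types, clusters and $\Sigma_K$. So each statement about rows has a counterpart about columns.

\subsection{The local structure at a gap}

Call $(x,Q)$ a \emph{critical pair} if $x\in\T_\dd$, the set $Q$ is a square of $x$ with dyads in $K$, and
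\[
m_K(x)=k+t,\qquad\text{where $t$ is the type of $Q$.}
\]
Critical pairs exist, by Lemma \ref{lm:moves} and \eqref{eq:change}. We always write $Q=\{a,a'\}\times\{b,b'\}$.

Flipping $Q$, $Q^\top$, both or neither produces four networks, the \emph{states} of the pair. Each forms a critical pair with $Q$, and two have each type. We write $\tau^t$ for the type function of the states of type $t$. The functions $\tau^{+}$ and $\tau^{-}$ agree outside the four dyads of $Q$, and there we omit the superscript.

Two nodes $u,v$ are \emph{twins} if $\tau_{uw}=\tau_{vw}$ for all $w\ne u,v$. Equivalently, exchanging $u$ and $v$ preserves $\tau$. This is an equivalence relation, and $\tau$ is constant inside each class and between any two classes. We write $\sim_t$ for the twin relation of $\tau^t$.

\begin{lm}\label{lm:local}
Let $(x,Q)$ be a critical pair.
\begin{enumerate}
\item Let $S\neq Q$ be a switch of $x$ that shares a cell with $Q$ and none with $Q^\top$. Then the dyads of $S$ outside $Q$ have a common type $t$, and $S$ is critical in a state of type $t$.
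\item For both signs $t$ we have $a\sim_ta'$ and $b\sim_tb'$.
\item If $u$ is not a node of $Q$ and $x_{ub}\ne x_{ub'}$, then $u\sim_ta$ for $t=\tau_{ub}$.
\item We have $\tau_{aa'}=\tau_{bb'}$.
\end{enumerate}
\end{lm}

\begin{proof}
(1) The set $S\cap Q$ has $j\in\{1,2\}$ cells. Let $\sigma$ be the sum of the types of the other $4-j$ dyads of $S$. Flipping $Q^\top$ does not affect the entries of $S$, so $S$ is a switch in a state of each type $t$. By \eqref{eq:change}, flipping $S$ there gives
\[
m_K=k+t-\tfrac12(jt+\sigma).
\]
This value is not $k$. So $\sigma\ne0$ if $j=2$, and $\sigma\ne\pm1$ if $j=1$. In both cases the $4-j$ dyads have a common type. In the state of that type, $S$ is a critical square.

(2) Let $v$ be a node outside $Q$. If $x_{av}\ne x_{a'v}$, then one of $\{a,a'\}\times\{b,v\}$ and $\{a,a'\}\times\{b',v\}$ is a switch, and (1) gives $\tau_{av}=\tau_{a'v}$. If $x_{va}\ne x_{va'}$, we argue in the same way with $Q^\top$. If neither inequality holds, the equality of types is immediate. It also holds for $v\in\{b,b'\}$, because $Q$ is a square. So $a\sim_t a'$, and applying this to $Q^\top$ gives $b\sim_tb'$.

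(3) One of $\{a,u\}\times\{b,b'\}$ and $\{a',u\}\times\{b,b'\}$ is a switch. By (1) it is critical in a state of type $\tau_{ub}$. By (2) its two rows are twins in that state.

(4) Otherwise one of the dyads $aa'$ and $bb'$ is asymmetric. After exchanging the names $a,a'$ or $b,b'$ if necessary, we have $x_{aa'}=x_{b'b}=s$. Take the state of type $+1$ in which the cells $(a,b)$ and $(b',a')$ have entry $1-s$. There $\{a,b'\}\times\{b,a'\}$ is a switch whose types add up to $2$. Flipping it gives $m_K=k$, a contradiction.
\end{proof}

\begin{lm}\label{lm:rigid}
Let $(x,Q)$ be a critical pair and $t=\pm1$. There cannot be both a node $u\notin\{a,a'\}$ with $u\sim_ta$ and a node $v\notin\{b,b'\}$ with $v\sim_{-t}b$.
\end{lm}

\begin{proof}
Suppose both exist, and put $\delta=\tau_{aa'}=\tau_{bb'}$. Then $\tau^t=\delta$ inside the $\sim_t$-class of $a$, and $\tau^{-t}=\delta$ inside the $\sim_{-t}$-class of $b$.

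Assume $u\in\{b,b'\}$. Then $a\sim_tb$, so $\delta=t$. In the same way, $v\in\{a,a'\}$ would give $\delta=-t$. Hence $v$ is not a node of $Q$. Now $\tau_{vb}=\delta=t$, while $\tau_{va}=\tau^{-t}_{ba}=-t$. This contradicts $a\sim_tb$. The case $v\in\{a,a'\}$ is symmetric.

So neither $u$ nor $v$ is a node of $Q$, and we have $\tau_{ub}=t$ and $\tau_{va}=-t$. But these two numbers both equal $\delta$ if $u=v$, and both equal $\tau_{uv}$ if $u\ne v$.
\end{proof}

We will use the following observation twice.

\begin{rmk}\label{rmk:rotate}
Suppose four nodes span a tournament containing a directed $4$-cycle. They can be labelled so that $1\to2\to3\to4\to1$, $1\to3$ and $2\to4$. Reversing the triangle $1\to3\to4\to1$ preserves degrees and types. It creates the cycle $1\to2\to4\to3\to1$, whose pairs of opposite nodes are different.
\end{rmk}

The next lemma describes how a strongly connected subgraph containing $Q$ can be enlarged.

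\begin{lm}\label{lm:ears}
Let $(x,Q)$ be a critical pair. Suppose that $Q\subseteq X\times Y$ and that $(X,Y)$ is strongly connected but is not a block. Then one of the following holds.
\begin{enumerate}
\item Some row $u\notin X$ is nonconstant on $Y\setminus\{u\}$, or some column $v\notin Y$ is nonconstant on $X\setminus\{v\}$. Adding this row or column preserves strong connectivity.
\item There are $u\notin X$, $v\notin Y$ and a sign $t'$ such that $(X\cup\{u\},Y\cup\{v\})$ is strongly connected, $u\sim_{t'}a$ and $v\sim_{t'}b$.
\end{enumerate}
\end{lm}

\begin{proof}
Since $|X|,|Y|\ge2$, every other vertex of $G_n$ has a neighbor in $(X,Y)$. Suppose (1) fails. Then each such vertex either only receives arcs from $(X,Y)$ or only sends arcs to it. A directed path that leaves $(X,Y)$ and returns contains an arc from a vertex of the first kind to one of the second kind. Let $\alpha_u$ and $\beta_v$ be its ends. Adding them preserves strong connectivity, and for some $s\in\{0,1\}$,
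\[
x_{uj}=s\quad(j\in Y\setminus\{u\}),\qquad x_{iv}=s\quad(i\in X\setminus\{v\}),\qquad x_{uv}=1-s.
\]

Suppose first that $(u,v)\notin Q^\top$. Name the nodes of $Q$ so that $a\ne v$ and $b\ne u$. Flipping $Q$ affects none of the displayed entries, so we may assume $x_{ab}=1-s$. Then $\{a,u\}\times\{b,v\}$ is a switch that meets $Q$ and avoids $Q^\top$. Parts (1) and (2) of Lemma \ref{lm:local} give the required sign $t'$.

Now suppose $(u,v)\in Q^\top$, say $u=b'$ and $v=a'$. Then $x_{aa'}=x_{b'b}=s$. Put $t'=\tau_{aa'}=\tau_{bb'}$. If $t'=+1$, take the state of type $+1$ with entry $1-s$ at $(a,b)$. There $\{a,b'\}\times\{b,a'\}$ is a critical square. If $t'=-1$, apply Remark \ref{rmk:rotate} to a state of type $-1$. In either case we obtain a critical pair with type function $\tau^{t'}$ in which $a$ is opposite to $b$ or to $b'$. By Lemma \ref{lm:local}(2), all four nodes of $Q$ are $\sim_{t'}$-equivalent.
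\end{proof}

\subsection{From a square to a block}

For a critical pair $(x,Q)$, let
\[
U=\{u\ne b,b':\ x_{ub}\ne x_{ub'}\}=\{u\ne b,b':\ x_{bu}\ne x_{b'u}\}.
\]
The two sets agree because $b$ and $b'$ are twins. Call the pair \emph{mixed} if $\tau_{ub}$ takes both signs as $u$ ranges over $U\setminus\{a,a'\}$.

\begin{lm}\label{lm:mixed}
If $(x,Q)$ is mixed, then $(U,\{b,b'\})$ and $(\{b,b'\},U)$ are blocks. In particular, $K$ is thin.
\end{lm}

\begin{proof}
For any mixed pair, Lemma \ref{lm:local}(3) gives $a$ a twin outside $\{a,a'\}$ in the states of each type. By Lemma \ref{lm:rigid},
\begin{equation}\label{eq:notwin}
b\text{ has no twin outside }\{b,b'\}\text{ in any state.}
\end{equation}

The subgraph $(U,\{b,b'\})$ is strongly connected. Suppose it is not a block, and apply Lemma \ref{lm:ears}. Case (2) contradicts \eqref{eq:notwin}, and a row as in case (1) is excluded by the definition of $U$. So there are $v\notin\{b,b'\}$ and $p,p'\in U\setminus\{v\}$ with $x_{pv}\ne x_{p'v}$.

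Choose a permutation $\pi$ of $U$ with $\pi(p)=a$ and $\pi(p')=a'$. Form $x'$ by giving each $u\in U$ the four entries that $x$ has between $\pi(u)$ and $\{b,b'\}$. Every node of $U$ sends one edge to $\{b,b'\}$ and receives one, so $x'\in\T_\dd$. The permuted dyads lie in $K$, so $m_K$ is unchanged. Thus $(x',\{p,p'\}\times\{b,b'\})$ is a mixed critical pair, and $x'_{pv}\ne x'_{p'v}$. The column version of Lemma \ref{lm:local}(3) makes $v$ a twin of $b$ in one of its states. This contradicts \eqref{eq:notwin} for the new pair.

Hence $(U,\{b,b'\})$ is a block. Applying this to the mixed pair $(x^\top,Q)$ gives the other block.
\end{proof}

A \emph{patch} of a critical pair $(x,Q)$ of type $t$ is a strongly connected subgraph $(X,Y)$ of $H(x)$ with $Q\subseteq X\times Y$, such that $X$ lies in the $\sim_t$-class of $a$ and $Y$ lies in the $\sim_t$-class of $b$. For example, $(\{a,a'\},\{b,b'\})$ is a patch. All dyads of $X\times Y$ lie in $K$ and have type $t$. It follows that every switch in $X\times Y$ is critical. It also follows that $(Y,X)$ is a copy of $(X,Y)$ or of its reverse, so $(Y,X)$ is a patch of $(x,Q^\top)$.

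\begin{lm}\label{lm:link}
Let $(X,Y)$ be a patch of $(x,Q)$, with $X$ and $Y$ equal or disjoint. Let the row $u\notin X$ be nonconstant on $Y\setminus\{u\}$. Then $(X,Y)$ is also a patch of a critical pair $(x',Q')$, with the same type function, such that the columns $q,q'$ of $Q'$ differ from $u$ and satisfy $x'_{uq}\ne x'_{uq'}$.
\end{lm}

\begin{proof}
Color each $j\in Y\setminus\{u\}$ by $x_{uj}$. We look for a switch in $X\times Y$ whose columns have different colors. To obtain one, we will only reverse directed cycles inside $(X,Y)$ and $(Y,X)$, and in a way that preserves all types. This preserves $m_K$, the colors and the strong connectivity of $(X,Y)$.

\emph{Case I: $X\cap Y=\emptyset$.} Choose columns $q,q'$ of different colors. If they contain no switch, we may assume $x_{iq}\ge x_{iq'}$ for all $i\in X$. Take a simple directed path from $\beta_q$ to $\beta_{q'}$ in $(X,Y)$, with second vertex $\alpha_i$. Then $x_{iq}=0$, so $x_{iq'}=0$. The arc $\beta_{q'}\to\alpha_i$ closes a directed cycle that avoids $\beta_q$. Flip its cells and also the transposed cells, which form a directed cycle of $(Y,X)$. Now $x'_{iq}<x'_{iq'}$. The column sums over $X$ are unchanged, so another row has the opposite strict inequality. These two rows give the switch.

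\emph{Case II: $X=Y$ and $t=+1$.} The network induces an undirected graph on $X$, with neighborhoods $N(i)$. Write $i\succeq j$ if $N(j)\subseteq N(i)\cup\{i\}$. This is the vicinal preorder \cite{MP}; in particular it is transitive. Two columns contain a switch of $X\times X$ exactly when they are incomparable. If $i,j$ are comparable and $|N(i)|\ge|N(j)|$, then $i\succeq j$.

Suppose that any two nodes of different colors are comparable. List $X$ by nonincreasing degree. Let $Y_1$ be the longest initial segment of one color, let $Y_2$ be the rest, and let $z$ be the first node of $Y_2$. Each $j\in Y_2$ differs in color from $Y_1$ or from $z$. So $i\succeq j$ for all $i\in Y_1$, either directly or through $z$. Put $R=\bigcup_{j\in Y_2}N(j)$. Then $x=1$ on $R\times Y_1$ and $x=0$ on $(X\setminus R)\times Y_2$. No arc of $(X,Y)$ enters $(R,Y_2)$, which contradicts strong connectivity.

\emph{Case III: $X=Y$ and $t=-1$.} The network induces a tournament on $X$, and $|X|\ge4$. This tournament is strongly connected. Indeed, if a nonempty proper subset $X_1$ received no edge from $X\setminus X_1$, then no arc of $(X,X)$ would enter $(X_1,X_1)$.

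By Moon's theorem \cite{Moon}, each node of a strongly connected tournament on $r$ nodes lies on directed cycles of all lengths $3,\dots,r$. If $r\ge5$ and both colors occur, a cycle of length $r-1$ through a node of a smallest color class still contains both colors. Its nodes span a strongly connected tournament. Repeating this step, we reach a directed $4$-cycle containing both colors. After applying Remark \ref{rmk:rotate} if necessary, some pair of opposite nodes has different colors. We take this pair as the columns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
By Lemma \ref{lm:mixed}, we may assume that no critical pair is mixed. This assumption is invariant under transposition. Choose a critical pair $(x,Q)$, of type $t$ say, and a patch $(X,Y)$ so that $|X|+|Y|$ is as large as possible.

If $X$ meets $Y$, then $a\sim_tb$, and the strongly connected subgraphs $(X,Y)$ and $(Y,X)$ share a vertex. Then $(X\cup Y,X\cup Y)$ is a patch, and maximality gives $X=Y$. So $X$ and $Y$ are equal or disjoint.

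We claim that $(X,Y)$ is a block. If it is not, one of the two cases of Lemma \ref{lm:ears} holds. Note that flipping $Q$ changes the type of the state and preserves the strong connectivity of any induced subgraph containing $Q$.

Consider case (2). If $t'=t$, then $(X\cup\{u\},Y\cup\{v\})$ is a larger patch. If $t'=-t$, Lemma \ref{lm:rigid} gives $X=\{a,a'\}$ and $Y=\{b,b'\}$. Then $(X\cup\{u\},Y\cup\{v\})$ is a larger patch after $Q$ is flipped. Both conclusions contradict maximality.

Consider case (1). By transposition we may assume that it provides a row $u$. By Lemma \ref{lm:link} we may assume that $u$ is not a node of $Q$ and that $x_{ub}\ne x_{ub'}$. Lemma \ref{lm:local}(3) gives $u\sim_{t'}a$ with $t'=\tau_{ub}$. If $t'=t$, then $(X\cup\{u\},Y)$ is a larger patch. So $t'=-t$, and Lemma \ref{lm:rigid} gives $Y=\{b,b'\}$. If $X=\{a,a'\}$, then $(X\cup\{u\},Y)$ is a larger patch after $Q$ is flipped. Otherwise take $w\in X\setminus\{a,a'\}$. Strong connectivity puts $w$ in $U$. Since $\tau_{wb}=t$ and $\tau_{ub}=-t$, the pair is mixed. This contradiction proves the claim.

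The patch $(Y,X)$ of $(x,Q^\top)$ has the same size, so it is a block too. These two blocks contain both cells of every dyad of $X\times Y$ and no other cells. Hence these dyads form the cluster $K$. They all have type $t$ in $x$, and $k=m_K(x)-t$. This gives (2) if $t=+1$ and (3) if $t=-1$.
\end{proof}

\subsection{From the clusters back to the fiber}

We can now answer the question raised in the introduction.

\begin{theorem}[Classification of reciprocity spectra]\label{thm:main}
A finite set $S$ of nonnegative integers, with minimum $\ell$ and maximum $h$, is the reciprocity spectrum of some degree sequence if and only if both of the following hold.
\begin{enumerate}
\item[(a)] Either $S=\{\ell,\ell+2,\dots,h\}$, or $S$ contains every integer $k$ with $\ell+2\le k\le h-2$.
\item[(b)] $S$ is none of the sets
\[
\ell+\{0,3\},\qquad\ell+\{0,2,3,4,6\},\qquad\ell+\{0,2,3,4,5,6,8\}\text{ with }\ell\le5.
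\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity of (a).} Call a set \emph{regular} if it satisfies (a) and has no two consecutive gaps. Each $\Sigma_K$ is regular, by Theorem \ref{thm:structure} and \eqref{eq:thin}. By \eqref{eq:sum}, it suffices to show that the sum of two regular sets $A,B$ is regular.

Translate them to have minimum $0$, and let $L,L'$ be their maxima. Clearly $A+B$ has no two consecutive gaps, so we are done if both sets have constant parity. Otherwise we may assume that $A$ contains two consecutive integers $p,p+1$. Then $A+B$ contains all integers from $p$ to $p+1+L'$. If $2\le z<p$, then $z\le L-2$, so $z\in A$. If $p+1+L'<z\le L+L'-2$, then $2\le z-L'\le L-2$, so $z-L'\in A$. Hence $A+B$ contains all integers from $2$ to $L+L'-2$.

\emph{Necessity of (b).} The first set has two consecutive gaps. Suppose $\Sigma(\dd)$ is a translate of $\{0,2,3,4,6\}$ or of $\{0,2,3,4,5,6,8\}$. By \eqref{eq:sum}, every $\Sigma_K$ omits both $\min\Sigma_K+1$ and $\max\Sigma_K-1$. The lengths $L_K=\max\Sigma_K-\min\Sigma_K$ add up to $6$ or $8$, and at least one $\Sigma_K$ contains both parities.

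Consider any cluster with both parities. It is not thin, and $L_K\ge5$ because there are no consecutive gaps. Apply Theorem \ref{thm:structure} to its two gaps. The lower one shows that $K$ is orientable, and the upper one that $K$ is symmetrizable. So $e_K=|K|$ and $L_K=|K|/2$. Within $K$, each node has equal in-degree and out-degree, and their sum is the number of dyads of $K$ at that node.

Thus $K$ is a complete or complete bipartite graph with all degrees even and with an even number of edges. In the bipartite case neither side has size two. As $5\le L_K\le8$, it is $K_5$ with $L_K=5$, or $K_{4,4}$ with $L_K=8$. Clusters of constant parity have even length, so the total can be even and at most $8$ only in the second case. The total is then $8$.

Let $X,Y$ be the sides of this $K_{4,4}$. The blocks $(X,Y)$ and $(Y,X)$ are distinct, so all arcs between them point the same way. These arcs are the cells of $X\times X$ and $Y\times Y$. Hence one of $X,Y$ spans six mutual dyads in every network of the fiber, and $\ell\ge6$.

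\emph{Sufficiency.} Given networks on disjoint sets $V_1,V_2$, add all edges from $V_1$ to $V_2$ and none back. Then $\sum_{i\in V_1}(d_i^+-d_i^-)=|V_1||V_2|$, which forces the same edges between $V_1$ and $V_2$ throughout the fiber. So a sum of spectra is a spectrum. Adding copies of $\{1\}$ translates a spectrum upward.

Now use Examples \ref{eg:perm} and \ref{eg:tour}. Sums of copies of $\{0,1\}$ give the intervals, and sums of copies of $\{0,2\}$ give the progressions. For the remaining sets with $\ell=0$, add copies of $\{0,2\}$ to the following spectra:
\[
\begin{array}{l|l|l}
\text{gaps}&\text{starting spectra}&\text{maxima obtained}\\\hline
h-1&\{0,1,3\},\ \{0,1,2,4\}&\text{all }h\ge3\\
1&\{0,2,3\},\ \{0,2,3,4\}&\text{all }h\ge3\\
1\text{ and }h-1&\{0,2,3,5\},\ \{0,2,3,5\}+\{0,2,3,5\}&h=5,7\text{ and all }h\ge9
\end{array}
\]
The only sets allowed by (a) and (b) that are left are $\ell+\{0,2,3,4,5,6,8\}$ with $\ell\ge6$. These come from Example \ref{eg:eight}.
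\end{proof}

\begin{rmk}
The forcing in Example \ref{eg:eight} works for sets $X,Y$ of any sizes and for arbitrary line sums. So let $P$ and $P'$ range over two nonempty classes of binary matrices of the same size, each with prescribed row and column sums. Then the set of overlaps $\langle P,P'\rangle$ satisfies (a).
\end{rmk}

\section{Holes of the Marginal Polytope}\label{sec:polytope}

In this section $n\ge3$, and $\ell$ and $h$ denote the minimum and maximum of $\Sigma(\dd)$.

\subsection{The MLE and unobservable lattice points}

The incidence matrix of $G_n$ is totally unimodular. Hence every array with entries in $[0,1]$ and integer margins $\dd$ is a convex combination of networks in $\T_\dd$. The maximum likelihood estimator (MLE) for $\rho=0$ exists exactly when $\dd$ lies in the relative interior of the convex hull of all degree sequences \cite[Section 4]{PRF}. Equivalently, some array with all entries in $(0,1)$ has margins $\dd$. In this situation Lemma \ref{lm:identities} accounts for all gaps.

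\begin{theorem}[Gaps when the MLE exists]\label{thm:mle}
Suppose the MLE exists for $\dd$ in the model with $\rho=0$. Then an integer $k$ with $\ell\le k\le h$ fails to belong to $\Sigma(\dd)$ if and only if
\begin{enumerate}
\item $d_i^+=d_i^-$ for all $i$, and $k=e/2-1$; or
\item $d_i^++d_i^-=n-1$ for all $i$, and $k=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
No cell is constant on the fiber, and $G_n$ is connected. So $([n],[n])$ is the only block. There is a single cluster, and it is not thin. Theorem \ref{thm:structure} shows that every gap satisfies (1) or (2). The converse is Lemma \ref{lm:identities}.
\end{proof}

Up to constant and redundant coordinates, the marginal polytope for constant reciprocation is the convex hull $P_n$ of the observable vectors $(\dd,m)$ \cite[Section 4]{PRF}. The points of $P_n$ over $\dd$ form a segment $\ell^*\le m\le h^*$. Optimizing the probability of each mutual dyad for given edge probabilities yields
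\[
\ell^*=\min_y\sum_{i<j}\max(0,y_{ij}+y_{ji}-1),\qquad h^*=\max_y\sum_{i<j}\min(y_{ij},y_{ji}),
\]
where $y$ ranges over the arrays with entries in $[0,1]$ and margins $\dd$. The usual rounding argument from linear programming compares these endpoints with $\ell$ and $h$, and Theorem \ref{thm:mle} controls the values in between.

\begin{prop}[Unobservable lattice points]\label{prop:holes}
We have $h^*-h\le n/2$ and $\ell-\ell^*\le(n-1)/2$, and the first bound is attained when $3$ divides $n$. Every lattice point $(\dd,k)$ in the relative interior of $P_n$ with
\[
\ell^*+n/2\le k\le h^*-n/2
\]
is the sufficient statistic of a network.
\end{prop}

\begin{proof}
Take an array $y$ that attains $h^*$ and has as few fractional entries as possible. Let $D$ be the set of dyads with both entries fractional. Suppose $|D|>n$. Then there are weights $c_{ij}$ on $D$, not all zero, that add up to zero at every node, and so also in total. Adding $\varepsilon c_{ij}$ to both $y_{ij}$ and $y_{ji}$ preserves the margins and the objective. Increasing $\varepsilon$ until an entry becomes integral contradicts the choice of $y$. So $|D|\le n$.

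Write $y$ as the mean of a random network in $\T_\dd$. The probability that $ij$ is mutual lies between $\max(0,y_{ij}+y_{ji}-1)$ and $\min(y_{ij},y_{ji})$. These bounds coincide outside $D$ and differ by at most $1/2$ on $D$. Hence $h\ge h^*-n/2$.

For $\ell^*$, choose $y$ in the same way. If $D$ contained a cycle, we could add $\varepsilon$ along one orientation of it and subtract $\varepsilon$ along the other, again preserving the margins and the objective. So $D$ is a forest, and $\ell\le\ell^*+(n-1)/2$.

For sharpness, join $n/3$ directed triangles as in the proof of Theorem \ref{thm:main}; this configuration also appears in \cite[Lemma 7]{JZT}. Then $h=0$. Putting $y_{ij}=1/2$ inside each triangle shows that $h^*\ge n/2$.

Finally, let $(\dd,k)$ be a lattice point as in the statement. Projection preserves relative interiors, so $\T_\dd$ is nonempty and the MLE for $\rho=0$ exists. The bounds just proved give $\ell\le k\le h$. Since $\ell^*\ge0$ and $h^*\le e/2$, we also have $1<k<e/2-1$. Theorem \ref{thm:mle} now gives $k\in\Sigma(\dd)$.
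\end{proof}

\subsection{Repeated observations}

Let $p_{ij}(r,s)$ be the indeterminate for the configuration $(x_{ij},x_{ji})=(r,s)$. The toric ideal for $\rho=0$ contains the quadrics
\begin{equation}\label{eq:quadric}
p_{ij}(1,0)\,p_{ij}(0,1)-p_{ij}(1,1)\,p_{ij}(0,0).
\end{equation}
They are set aside in \cite{PRF} because the corresponding move needs two observations of one dyad. Once this move is available, all gaps disappear.

\begin{prop}[No gaps with repeated observations]
Suppose each dyad $ij$ is observed $N_{ij}\ge2$ times. For fixed total out-degrees and in-degrees, the possible total numbers of mutual observations form an interval of integers.
\end{prop}

\begin{proof}
Let $y_{ij}$ count the observed edges $i\to j$. For fixed $y$, the possible totals form the integer interval
\[
I(y)=\Big[\sum_{i<j}\max(0,y_{ij}+y_{ji}-N_{ij}),\ \sum_{i<j}\min(y_{ij},y_{ji})\Big].
\]
Suppose $k$ is a gap. By Lemma \ref{lm:moves}, some move takes an array $y$ with $I(y)$ below $k$ to an array $y'$ with $I(y')$ above $k$. A hexagon move preserves every $y_{ij}+y_{ji}$, and hence the left endpoint. So the move is along a $4$-cycle.

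Take any data with counts $y$, and perform the move on one observation in each of its four dyads. By \eqref{eq:change}, these four observations form a square whose states of type $t$ have total $k+t$. Over the four states, the chosen observation of a given dyad runs through all four configurations. Pick the state in which it differs in both entries from a second observation of that dyad. The two observations are then $(1,1),(0,0)$ if $t=+1$, and $(1,0),(0,1)$ if $t=-1$. The move \eqref{eq:quadric} changes the total by $-t$ and produces $k$, a contradiction.
\end{proof}

\subsection{Computations}

Deciding whether $2h=\sum_i\min(d_i^+,d_i^-)$ is NP-complete \cite[Theorem 3]{JZT}. The gaps are easier to find, because a gap next to an endpoint makes that endpoint explicit.

\begin{theorem}[Listing the gaps]
Given $\dd$, the gaps of $\Sigma(\dd)$ can be listed in time polynomial in $n$.
\end{theorem}

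\begin{proof}
A maximum flow computation finds a network in $\T_\dd$ with prescribed entries in given cells, or shows that there is none. From one network we obtain the blocks and clusters, and we recognize the thin clusters.

By Lemma \ref{lm:moves}, $\Sigma_K$ is a single point exactly when \eqref{eq:change} vanishes for every switch in $K$ of every network in the fiber. It has constant parity exactly when \eqref{eq:change} is always even. Each switch involves only eight cells, so $O(n^4)$ flow computations decide both properties. Testing whether $K$ is symmetrizable or orientable amounts to finding a subgraph or an orientation of $K$ with prescribed degrees. Both problems are solvable in polynomial time \cite{Sch}.

By \eqref{eq:sum}, we have $h-1\notin\Sigma(\dd)$ exactly when $\max\Sigma_K-1\notin\Sigma_K$ for every $K$. By Theorem \ref{thm:structure} and Lemma \ref{lm:identities}, this holds exactly when every cluster is symmetrizable or has constant parity. In that event each $\max\Sigma_K$ is known. It is the observed value if $\Sigma_K$ is a point, it is given by \eqref{eq:thin} if $K$ is thin, and it is $e_K/2$ if $K$ is symmetrizable. In the remaining case the gap $\max\Sigma_K-1$ must equal $1$, so $\max\Sigma_K=2$. Summing over the clusters gives $h$.

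Similarly, $\ell+1\notin\Sigma(\dd)$ exactly when every cluster is orientable or has constant parity. Then $\min\Sigma_K$ is known for points and thin clusters, equals $0$ for orientable clusters, and equals $e_K/2-2$ otherwise. This gives $\ell$.

If all clusters have constant parity, we therefore know both endpoints, and the gaps are the integers of the other parity between them. Otherwise Theorem \ref{thm:main} leaves only $\ell+1$ and $h-1$ as candidates. We have just shown how to decide whether each is a gap, and how to compute it when it is.
\end{proof}

\section{Discussion}

Our results separate two aspects of deciding whether a vector $(\dd,k)$ is observable. Finding the top of the range of $m$ is intractable in general \cite{JZT}. Inside the range the problem is easy: if networks with degrees $\dd$ are known on both sides of $k$, then the observability of $(\dd,k)$ can be decided in polynomial time. When the MLE for $\rho=0$ exists, it is enough to check two identities.

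Two questions are left open. The example that attains the bound $n/2$ in Proposition \ref{prop:holes} lies on the boundary of $P_n$, and we do not know the best bound for interior points. Also, under edge-dependent reciprocation, $m$ is replaced by the vector that counts the mutual dyads at each node. The decomposition \eqref{eq:sum} still holds for this vector. Our notion of a critical pair, however, relies on the fact that a missing integer separates the line, so a description of the missing vectors will need a different argument.

\end{document}
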